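# On the Best Order of Enclosing Methods with a Guaranteed Reduction Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods that enclose a zero of $f$ by sign changes, use at most $k$ function values per iteration, and, for every continuous $f$, multiply the diameter of the enclosing interval by at most $\mu<1$ in each iteration. For all $k$ and $\mu$ we determine the highest R-order of the diameters that such a method can guarantee at simple zeros of $C^r$-functions ($r\ge2$) and of analytic functions, and we give an algorithm that attains it. Superlinear convergence is possible if and only if $\mu\ge 1/(2^k-1)$, and the best order is a step function of $\mu$. For analytic functions it has a closed form, and its $k$th root is the best efficiency index. For example, if $k=2$, this order is $1$, $1+\sqrt2$, $3$, or $4$ according as $\frac14\le\mu<\frac13$, $\mu=\frac13$, $\frac13<\mu<\frac12$, or $\mu\ge\frac12$.

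## 1. Introduction

Continuing the work of Alefeld and Potra [1], Alefeld, Potra, and Shi [2] gave two algorithms for a continuous function $f$ with $f(a)f(b)<0$. Each generates nested intervals $[a_n,b_n]$ containing a zero $x_*$, and two kinds of statements are proved about the diameters $\ell_n=b_n-a_n$. The first holds for every $f$: an iteration costs at most $k$ function values, and

$$\ell_{n+1}\le\mu\,\ell_n. \tag{1}$$

Here $k=3$ or $4$, and normally $\mu=\frac12$. The second holds at simple zeros of $C^3$-functions, where the diameters tend to zero with R-order at least $1+\sqrt2$ or $2+\sqrt5$. The better algorithm has efficiency index $1.618\ldots$. This was raised to $1.6686\ldots$ in [3] and to $1.7282\ldots$ by Shi [9], which is the highest published index known to us for the diameters of a derivative-free enclosing method. Modifications of the interval Newton method reach $1.839\ldots$ [4].

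Each of [2], [3], [9] identifies the best member of one family of algorithms, and treats (1) as a safeguard. We ask how the two kinds of statements limit each other. *Given $k$ and $\mu$, what is the highest order that any method satisfying* (1) *can guarantee?* For $\mu=2^{-k}$ only bisection is possible. Without any safeguard, interpolation methods have orders approaching $2$ per function value [10], and Brent, Winograd, and Wolfe [5] showed that $2$ cannot be exceeded (for methods without memory see [6]). Oliveira and Takahashi [7] combined superlinear convergence with a bound on the total number of evaluations for a given tolerance. We know of no earlier bound on the order that takes a safeguard into account.

An *enclosing method* starts from $[a,b]$ and the values $f(a),f(b)$. In each *step* it chooses an interior point $c$ of the current interval and evaluates $f(c)$. It stops if $f(c)=0$, and otherwise keeps the piece on which $f$ changes sign. After a bounded number of start-up steps, the steps are grouped into *iterations*, and $[a_n,b_n]$ is the current interval when the $n$th iteration begins. The choice of $c$ and the decision to end an iteration may be arbitrary deterministic functions of all values found so far. We speak of a *$(k,\mu)$-method* if, for every continuous $f$, each iteration has at most $k$ steps and each completed iteration satisfies (1). We always assume $2^{-k}\le\mu<1$.

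Let $N_n$ be the number of function values used before iteration $n$. The R-order and the efficiency index are

$$\liminf_{n\to\infty}\,(\log 1/\ell_n)^{1/n}\qquad\text{and}\qquad \liminf_{n\to\infty}\,(\log 1/\ell_n)^{1/N_n}.$$

The latter is Ostrowski's index [8] when the number of steps per iteration is eventually constant.

The answer depends on the number

$$\sigma=2^k-1/\mu .$$

If $\sigma\ge1$, define integers $m\ge 1$ and $w\ge0$ by

$$2^{m-1}\le\sigma<2^m,\qquad w=k-m, \tag{2}$$

and call $\mu$ *critical* if $\sigma=2^{m-1}$. We prove that the highest R-order that a $(k,\mu)$-method can guarantee at all simple zeros of analytic functions is

$$\rho_\infty=\begin{cases}1, & \sigma<1,\\ 1+\sqrt k, & \sigma=1,\\ 2^{m-2}(w+4), & \sigma=2^{m-1},\ m\ge2,\\ 2^{m-1}(w+2), & 2^{m-1}<\sigma<2^m,\end{cases} \tag{3}$$

and that the highest efficiency index is $\rho_\infty^{1/k}$. Thus the safeguard costs nothing exactly when $\mu\ge2^{1-k}$. Below this value the order falls in jumps, and at each critical $\mu<2^{1-k}$ it lies strictly between its values on the two sides. For $C^r$-functions, $2\le r<\infty$, the highest R-order is the spectral radius $\rho_r$ of an explicit $r\times r$ matrix.

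For instance, take $k=3$ and $\mu=0.17$. In the worst case our algorithm needs asymptotically fewer than $1.18$ times as many function values as bisection, whereas the bound for Algorithm 2 of [2] is $4$ times. Yet its efficiency index is at least $1.658\ldots$ for $C^3$-functions and $1.817\ldots$ for analytic functions.

The algorithm uses three known devices. Inverse interpolation is classical [10]. Shifting an estimate toward the midpoint and projecting it onto a window of safe points comes from [7]. The third is the double-length secant step of [1], [2], with the factor $2$ replaced by $2^{w+1}-1$. Here it serves to place the zero where the *next* iteration is allowed to evaluate.

In §2 we collect subroutines and lemmas. The algorithm is stated in §3 and analyzed in §4. In §5 we show that no $(k,\mu)$-method does better, and §6 lists some values of the orders.

## 2. Preliminary subroutines and lemmas

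Throughout, $r$ is an integer $\ge2$ or $r=\infty$. *Of class $r$* means $C^r$ if $r<\infty$, and real analytic if $r=\infty$. The current interval is written $[\bar a,\bar b]$. The first subroutine is that of [2].

**Subroutine** *bracket*$(\bar a,\bar b,c)$.
If $f(c)=0$, stop. If $f(\bar a)f(c)<0$, set $\bar b=c$; otherwise set $\bar a=c$. □

**Subroutine** *estimate*$(z,\delta)$.
Let $N$ be the number of known function values, and $h=\min\{r,\lfloor N/2\rfloor+1\}$.
Let $y_1,\dots,y_h$ be the evaluated points with the smallest values of $|f|$.
If the $f(y_i)$ are distinct, set $z=Q(0)$, where $Q$ is the polynomial of degree $<h$ with $Q(f(y_i))=y_i$. Otherwise set $z=(\bar a+\bar b)/2$.
Set $\delta=\prod_{i=1}^h\big(N|f(y_i)|\big)$. □

Consider the $n$th iteration of an enclosing method. Put $u=\mu\ell_n$ and $I_0=[a_n,b_n]$. Let $c_j$ be the point chosen in step $j$, and $I_j$ the interval after that step. With $I_{j-1}=[\bar a,\bar b]$, define the *slack* and the *window* by

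$$s_j=2^{k-j}u-|I_j|,\qquad W_j=[\,\bar b-2^{k-j}u,\ \bar a+2^{k-j}u\,]. \tag{4}$$

Then $s_0=\sigma u$. If $s_{j-1}\ge0$, the window $W_j$ has length $s_{j-1}$ and the same midpoint as $I_{j-1}$. The condition $c_j\in W_j$ below is the counterpart for (1) of the window condition in [7].

**Lemma 2.1.** *In every completed iteration of a $(k,\mu)$-method the following hold.*

(i) *We have $c_j\in W_j$ and $0\le s_j\le s_{j-1}$. Both pieces into which $c_j$ cuts $I_{j-1}$ have length at least $2^{k-j}u-s_{j-1}\ge(2^{k-j}-\sigma)u$.*

(ii) *If $\sigma\ge1$, the iteration has at least $w$ steps, and at least $w+1$ if $\sigma=2^{m-1}\ge2$. Any two of $a_n,b_n,c_1,\dots,c_w$ are at least $(2^m-\sigma)u$ apart.*

(iii) *Let $\mu$ be critical, and let $\Gamma$ be the grid, endpoints included, that divides $I_0$ into $1/\mu$ parts of length $u$. If step $w+1$ is taken, then*

$$\operatorname{dist}(c,\Gamma)\le|c_{w+1}-c|\qquad\text{for all } c\in\{a_n,b_n,c_1,\dots,c_w\}.$$

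*Proof.* (i) Suppose a piece in step $j$ were longer than $2^{k-j}u$. Assign nonzero function values so that this piece is kept, and so that a longer piece is kept in each remaining step. The iteration then ends with an interval longer than $u$. The finitely many values used belong to a continuous piecewise linear function, so (1) is violated.

Hence both pieces have length at most $2^{k-j}u$. This means that $c_j\in W_j$, and it gives $s_j\ge0$. The two lengths add up to $2^{k-j+1}u-s_{j-1}$, which gives the lower bound. The discarded piece has length

$$2^{k-j}u-(s_{j-1}-s_j), \tag{5}$$

so $s_j\le s_{j-1}$.

(ii) By (i), $|I_j|\ge(2^{k-j}-\sigma)u$. This exceeds $u$ for $j<w$, and also for $j=w$ if $\sigma=2^{m-1}\ge2$. The separation follows from (i), since no earlier point is interior to $I_{j-1}$.

(iii) Each such $c$ equals $a_n$ plus, or $b_n$ minus, a sum of some of the lengths (5) with $j\le w$. Therefore $\operatorname{dist}(c,\Gamma)\le s_0-s_w$. By (i), both pieces in step $w+1$ have length at least $2^{m-1}u-s_w=s_0-s_w$. □

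We next define the orders $\rho_r$. If $\sigma<1$, put $\rho_r=1$. Now let $\sigma\ge1$. For $t\in\mathbb R^r$ let $\Sigma t$ be the sum of the entries, and define

$$\begin{aligned}Gt&=(\Sigma t,\ t_1,\dots,t_{r-1}),\\ Dt&=(t_1,\ t_1,\dots,t_{r-1}),\\ Ht&=\big(\Sigma t,\ (D^wt)_1,\dots,(D^wt)_{r-1}\big).\end{aligned}$$

For $r=\infty$ these maps act on finitely supported sequences, and no entry is dropped. Put $A_0=D^w$ and, for $1\le i\le m$,

$$A_i=\begin{cases}G^{i-1}H&\text{if $\mu$ is critical},\\ G^iD^w&\text{otherwise},\end{cases}\qquad\quad A=A_m. \tag{6}$$

For $r<\infty$ let $\rho_r$ be the spectral radius of $A$, and let $\rho_\infty$ be given by (3). If $w=0$, then $H=G$ and $A=G^k$. Inequalities between vectors are meant entrywise. A vector is *ordered* if $t_1\ge t_2\ge\dots\ge0$.

**Lemma 2.2.** *Let $\sigma\ge1$.*

(i) *If $t$ is ordered, then $A_it\le At$ for $0\le i\le m$. Moreover, $\rho_r>1$.*

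(ii) *Let $r=\infty$ and $\lambda=\rho_\infty^{1/k}$. Put $\Phi(t)=\beta\,\Sigma t+wt_1$, where $\beta=1$ if $\mu$ is not critical, $\beta=2$ if $\sigma=2^{m-1}\ge2$, and $\beta=1+\sqrt k$ if $\sigma=1$. Then $\Phi(At)=\rho_\infty\Phi(t)$. If $t\ge0$, $e\ge0$, and $2t_1\le\Sigma t+e$, then*

$$\Phi(A_it)\le\lambda^{w+i}\Phi(t)+O(e) \tag{7}$$

*for $1\le i\le m$, and also for $i=0$ unless $\sigma=2^{m-1}\ge2$.*

(iii) $\sup_{r<\infty}\rho_r\ge\rho_\infty$.

*Proof.* (i) The matrices $G,D,H$ are nonnegative and map ordered vectors to ordered vectors. For ordered $t$ we have $Ht\ge Gt\ge Dt\ge t$ and $Ht\ge D^wt$. This gives $A_it\le At$ and $At\ge Gt$. For finite $r$, let $\tau>1$ solve $\tau^r=\tau^{r-1}+\dots+1$. The vector $t=(1,\tau^{-1},\dots,\tau^{1-r})$ satisfies $At\ge Gt=\tau t$, so $\rho_r\ge\tau$. For $r=\infty$ see (3).

(ii) Write $T=\Sigma t$, $\Phi=\Phi(t)$, and $\rho=\rho_\infty$. The maps $G$, $D^w$, $H$ send the pair $(T,t_1)$ to

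$$(2T,\,T),\qquad(T+wt_1,\,t_1),\qquad(2T+wt_1,\,T),$$

respectively. By (3), $\lambda\le2$, and hence $2^{i-m}\rho\le\lambda^{w+i}$.

Suppose $\mu$ is not critical. For $i\ge1$ we get $\Phi(A_it)=2^{i-1}(w+2)\Phi=2^{i-m}\rho\Phi$. Also

$$\Phi(A_0t)=\Phi+wt_1\le(1+w/2)\Phi+O(e)=2^{-m}\rho\Phi+O(e).$$

Suppose $\sigma=2^{m-1}\ge2$. For $i\ge2$ we get $\Phi(A_it)=2^{i-2}(w+4)\Phi=2^{i-m}\rho\Phi$. Also

$$\Phi(A_1t)=2\Phi+wT\le(2+w/2)\Phi=2^{1-m}\rho\Phi.$$

Suppose $\sigma=1$. Then $m=1$, $w=k-1$, $\beta=\rho$, and $\rho^2=2\rho+w$. It follows that $\Phi(Ht)=\rho\Phi$ and $\Phi\ge\rho^2t_1-\rho e$. Therefore

$$\Phi(A_0t)=\Phi+\rho wt_1\le(1+w/\rho)\Phi+O(e)=\sqrt k\,\Phi+O(e).$$

Bernoulli's inequality gives $\lambda=(1+\sqrt k)^{1/k}\le1+1/\sqrt k=\rho/\sqrt k$, that is, $\sqrt k\le\lambda^w$.

(iii) For $r=\infty$, the vector $t=A^n(1,0,0,\dots)$ is ordered and has at most $kn+1$ nonzero entries. By (ii), $(\beta+w)\Sigma t\ge\Phi(t)=(\beta+w)\rho_\infty^n$. So $t_1\ge\rho_\infty^n/(kn+1)$. For finite $r>kn$ no nonzero entry is dropped in this computation, and $t_1$ is a diagonal entry of the nonnegative matrix $A^n$. Hence $\rho_r^n\ge\rho_\infty^n/(kn+1)$. Let $n\to\infty$. □

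## 3. Algorithm

We assume $\sigma\ge1$ in §§3 and 4. We are in the *stretching case* if $w\ge1$ and $\mu$ is not critical. Put $\kappa=2^{w+1}-1$. In step $j$, a point is *admissible* if it lies in $W_j\cap(\bar a,\bar b)$.

**Algorithm 1.**

Set $[a_1,b_1]=[a,b]$. For $n=1,2,\dots$ do 1.1–1.7:

1.1 set $[\bar a,\bar b]=[a_n,b_n]$ and $u=\mu(b_n-a_n)$; for $j=1,\dots,k$ do 1.2–1.6;

1.2 call *estimate*$(z,\delta)$, and form $W_j$ by (4);

1.3 if $z\le(\bar a+\bar b)/2$, set $p=\bar a$, $c'=z+\delta$; else set $p=\bar b$, $c'=z-\delta$;

1.4 set $c''=p+\kappa(z-p)$;

1.5 choose $c$ by the first rule that applies:

- (*stretch*) in the stretching case, if $j=k$ and $c''$ is admissible, $c=c''$;
- (*crossing*) if $c'$ is admissible, $c=c'$;
- (*projection*) if $c'\in(\bar a,\bar b)$ and this iteration has had no crossing, $c$ is the point of $W_j$ nearest to $c'$;
- (*bisection*) $c=(\bar a+\bar b)/2$;

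1.6 call *bracket*$(\bar a,\bar b,c)$;

1.7 after step $k$, set $[a_{n+1},b_{n+1}]=[\bar a,\bar b]$. □

**Theorem 3.1.** *For every real function $f$ on $[a,b]$ with $f(a)f(b)<0$, each completed iteration of Algorithm 1 uses $k$ function values and satisfies* (1). *In particular, Algorithm 1 is a $(k,\mu)$-method.*

*Proof.* If $s_{j-1}\ge0$, then $W_j$ contains the midpoint of $[\bar a,\bar b]$, so each rule in 1.5 yields an admissible point. Hence $s_j\ge0$. By induction $s_k\ge0$, which is (1). □

## 4. Convergence results

In this section $f$ is continuous, and Algorithm 1 does not stop. The intervals then shrink to a zero $x_*$. We assume that $f$ is of class $r$ near $x_*$ and that $f'(x_*)\ne0$.

The *level* of a point $x\in[a,b]$ is

$$L(x)=\log\frac{b-a}{|x-x_*|}\ge0 .$$

At any moment let $v_1\ge v_2\ge\cdots$ be the levels of the evaluated points. Let $d$ be the distance from $x_*$ to the nearest evaluated point, which is an endpoint of the current interval. We call $d/(\bar b-\bar a)$ the *position* of the zero. All $o$-symbols refer to $n\to\infty$, or equivalently to $N\to\infty$.

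**Lemma 4.1.** *Fix an integer $q$ with $2\le q\le r$. The output of* estimate *satisfies*

$$|z-x_*|=o(\delta),\qquad\delta=o(d),\qquad\log(1/\delta)\ge v_1+\dots+v_q-O(\log N).$$

*Proof.* We have $|f(x)|\le C|x-x_*|$ on $[a,b]$. Applying (1) to the last $h$ evaluated points, we see that $\max_i|f(y_i)|=O(\mu^{N/(2k)})$. Only finitely many evaluated points lie outside a given neighborhood of $x_*$, and $f$ vanishes at none of them. So for large $N$ all $y_i$ lie in a neighborhood where $f$ has an inverse $g$ of class $r$. On a small fixed interval about $0$ we have $|g^{(h)}|/h!\le C_1^h$; for $r=\infty$ this is Cauchy's estimate. The interpolation error formula gives

$$|z-x_*|\le C_1^h\prod_i|f(y_i)|=(C_1/N)^h\,\delta .$$

For large $N$ all factors of $\delta$ are below $1$. Keeping the two smallest gives $\delta=O(N^2\mu^{N/(2k)}d)$. Keeping the $q$ smallest gives $\delta=O(N^qe^{-v_1-\dots-v_q})$. □

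**Lemma 4.2.** *For all large $n$, iteration $n$ consists, in this order, of*

(i) *$w-1$ projections, $m$ crossings, and one stretch, in the stretching case;*

(ii) *$w$ projections and $m$ crossings, otherwise.*

*Proof.* Let $n$ be large. By Lemma 4.1, $c'\in(\bar a,\bar b)$, the zero lies between $p$ and $c'$, $|c'-x_*|=o(d)$, and $|p-x_*|=(1+o(1))d$. With $d$ taken before the step, we obtain three facts.

(a) A crossing leaves an interval of length $(1+o(1))d$, and the new position is $o(1)$.

(b) A stretch leaves an interval of length $(\kappa+o(1))d$, and the new position is $1/\kappa+o(1)$.

(c) If $s_{j-1}=\sigma u$, a projection keeps $p$ as an endpoint and leaves an interval of length $(2^{k-j}-\sigma)u$, so that $s_j=\sigma u$.

To verify (c), note that $W_j$ has length $\sigma u\ge u$, and that $c'$ passes the midpoint by at most $\delta=o(u)$. So if $c'$ is not admissible, it lies between $p$ and $W_j$.

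After $w$ initial projections the length is $(2^m-\sigma)u\le2^{m-1}u$, so that $W_{w+1}\supseteq I_w$. Thus an iteration begins with at most $w$ projections, followed by a crossing or by the final stretch. No projection follows a crossing, and a bisection at most doubles the position. Hence every late iteration ends either with a stretch or with position $o(1)$.

Suppose an iteration starts with position $o(1)$. For $j\le w$ the window is at distance at least $(2^m-\sigma)u$ from $p$, while $|c'-p|=o(u)$. So the first $w$ steps are projections. Afterwards the position is still $o(1)$, and $W_{w+1}\supseteq I_w$. By (a), a crossing now reduces the length to $o(u)$, so every later window also contains the current interval. Outside the stretching case all remaining steps are therefore crossings, which proves (ii). In the stretching case, $c''$ is admissible in step $k$ because the position is $o(1)$, and the iteration ends with a stretch.

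It remains to consider an iteration that follows a stretch. By (b) it starts with $d=(\xi+o(1))u$, where $\xi=(2^k-\sigma)/\kappa$. We claim that

$$2^m-\sigma<\xi<2^{m-1}. \tag{8}$$

Indeed, the three expressions agree at $\sigma=2^{m-1}$, their slopes in $\sigma$ are $-1<-1/\kappa<0$, and in the stretching case $\sigma>2^{m-1}$.

For $j<w$ the window is at distance $(2^{k-j}-\sigma)u>2^mu$ from $p$. So these steps are projections, and by (8) $p$ remains the nearer endpoint. The window $W_w$ extends from distance $(2^m-\sigma)u$ to distance $2^mu$ from $p$. By (8), step $w$ is a crossing, and it leaves an interval shorter than $2^{m-1}u$. Now $W_{w+1}\supseteq I_w$ and the position is $o(1)$. As before, steps $w+1,\dots,k-1$ are crossings and step $k$ is a stretch. By induction this pattern persists. □

**Theorem 4.3.** *Let $\mu\ge1/(2^k-1)$, and let $f$ be continuous with $f(a)f(b)<0$. Suppose that Algorithm 1 does not stop, that $f$ is of class $r$ near the limit $x_*$ of the intervals, and that $f'(x_*)\neq0$. Then the diameters converge to zero with R-order at least $\rho_r>1$, and the efficiency index is at least $\rho_r^{1/k}$.*

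*Proof.* Fix a finite $q$ with $2\le q\le r$, and use the matrices (6) of size $q$. Let $v^{(n)}=(v_1,\dots,v_q)$ be taken just before the last step of iteration $n$, and let $n$ be large. By (a) and (b) above,

$$\ell_{n+1}=O\big(\exp(-v^{(n)}_1)\big). \tag{9}$$

So every point of $[a_{n+1},b_{n+1}]$ has level at least $v_1^{(n)}-O(1)$. By Lemma 4.1, a crossing produces a level that is at least the sum of the $q$ largest earlier levels, less $O(\log n)$.

In the stretching case, the stretch and the next $w-1$ projections add $w$ levels that are at least $v^{(n)}_1-O(1)$. The vector of the $q$ largest levels is then at least $D^wv^{(n)}-O(1)$, and $m$ crossings follow.

In the other case, the last crossing of iteration $n$ and the next $w$ projections raise this vector to at least $Hv^{(n)}-O(\log n)$, and $m-1$ crossings follow before the last step. In both cases

$$v^{(n+1)}\ge Av^{(n)}-O(\log n).$$

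Let $\pi\ge0$ be a left eigenvector of $A$ for $\rho_q$ with $\Sigma\pi=1$, and put $Y_n=\pi\cdot v^{(n)}\le v_1^{(n)}$. Then $Y_{n+1}\ge\rho_qY_n-C\log n$, and so

$$Y_{n+j}\ge\rho_q^{\,j}\Big(Y_n-C\sum_{i\ge0}\rho_q^{-i-1}\log(n+i)\Big).$$

By (1), all entries of $v^{(n)}$ grow at least linearly in $n$, while the sum is $O(\log n)$. So the expression in parentheses is positive for large $n$. By (9), the R-order is at least $\rho_q$.

If $r<\infty$, take $q=r$. If $r=\infty$, apply Lemma 2.2(iii). The claim on the index follows from $N_n=k(n-1)+2$. □

## 5. Optimality results

We now consider an arbitrary $(k,\mu)$-method. After an affine change of variable, $[a,b]=[0,1]$. Let $x_1=0,\ x_2=1,\ x_3,\dots$ be the evaluated points.

The next lemma perturbs $f$ successively without changing the values already seen, in the manner of [5]. We need the zero to avoid not only the next point, but any bounded number of points computable from the data.

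**Lemma 5.1.** *Suppose that a rule assigns to the first $N\ge2$ function values a set $\Gamma_N$ of at most $K$ points, with $x_{N+1}\in\Gamma_N$. Then there is an $f$ of class $r$ on $[0,1]$, with $\frac12\le f'\le2$ and a zero $x_*\in(0,1)$, on which the method does not stop and for which*

$$\log\frac1{\operatorname{dist}(x_*,\Gamma_N)}\le S_N+O(N). \tag{10}$$

*Here $S_N$ is the sum of the $\min\{r,N\}$ largest of $L(x_1),\dots,L(x_N)$.*

*Proof.* Let $\|\cdot\|$ be the norm of $C^r[0,1]$ if $r<\infty$, and the maximum modulus on the complex disk $|x|\le2$ if $r=\infty$. In both cases $|\psi'|\le\|\psi\|$ on $[0,1]$. Let $P_N(z)$ be the product of the $\min\{r,N\}$ smallest of the numbers $|z-x_i|$, $i\le N$.

For each $z\in[0,1]\setminus\{x_1,\dots,x_N\}$ there is a function $\psi$ of class $r$ with

$$\psi(x_1)=\dots=\psi(x_N)=0,\qquad|\psi(z)|=P_N(z),\qquad\|\psi\|\le C_0^N, \tag{11}$$

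where $C_0$ depends only on $r$. If $N\le r$, take $\psi(x)=\prod_i(x-x_i)$. If $N>r$, let $y_1,\dots,y_r$ be the points $x_i$ nearest to $z$, in order of distance. Put $\eta=|z-y_r|$ and

$$\psi(x)=\eta\,\chi\Big(\frac{x-z}{\eta}\Big)\prod_{i<r}(x-y_i),$$

where $\chi$ is a fixed smooth function that vanishes outside $(-1,1)$ and has $\chi(0)=1$. Then $\psi^{(j)}=O(\eta^{r-j})$ for $j\le r$, and (11) follows.

Choose $0<\varepsilon\le1/(16K)$ with $\sum_{N\ge2}4(C_0\varepsilon)^N\le\frac12$. We construct functions $f_N$ with $\frac12\le f_N'\le2$ and with zeros $z_N\in(0,1)\setminus\{x_1,\dots,x_N\}$, beginning with $f_2(x)=x-\frac12$.

The values of $f_N$ at $x_1,\dots,x_N$ determine $x_{N+1}$ and $\Gamma_N$. Put $\delta_N=\varepsilon^NP_N(z_N)$, and choose

$$z_{N+1}\in[z_N,z_N+\delta_N]\qquad\text{with}\qquad\operatorname{dist}(z_{N+1},\Gamma_N)\ge\delta_N/(2K).$$

We have $\delta_N\le\varepsilon^N|z_N-x_i|$ for all $i\le N$. So $z_{N+1}\in(0,1)$, and the ratio $P_N(z_{N+1})/P_N(z_N)$ lies between $(1-\varepsilon^N)^N\ge\frac12$ and $(1+\varepsilon^N)^N\le2$. With $\psi$ from (11) for $z=z_{N+1}$, set

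$$f_{N+1}=f_N-\frac{f_N(z_{N+1})}{\psi(z_{N+1})}\,\psi .$$

Since $|f_N(z_{N+1})|\le2\delta_N$, we get $\|f_{N+1}-f_N\|\le4(C_0\varepsilon)^N$. The derivative bounds therefore persist, and $z_{N+1}\ne x_{N+1}$ because $x_{N+1}\in\Gamma_N$.

The $f_N$ converge to a function $f$ of class $r$ with $f(x_i)=f_N(x_i)\neq0$ for $i\le N$. So the method, applied to $f$, produces the points $x_i$, and $x_*=\lim z_N$ is the zero of $f$.

From $P_{N+1}\le P_N$ we get $\delta_{N+1}\le2\varepsilon\delta_N$. Hence $|x_*-z_{N+1}|\le4\varepsilon\delta_N\le\delta_N/(4K)$. In particular, $|x_*-x_i|\le2|z_N-x_i|$ for $i\le N$. It follows that

$$\operatorname{dist}(x_*,\Gamma_N)\ge\frac{\delta_N}{4K}\ge\frac{(\varepsilon/2)^N}{4K}P_N(x_*),$$

which is (10). □

We apply the lemma as follows. If $\mu$ is not critical, $\Gamma_N=\{x_{N+1}\}$. If $\mu$ is critical, consider the two pieces into which $x_{N+1}$ cuts the current interval. Divide each into $1/\mu$ equal parts, and let $\Gamma_N$ consist of all the division points, endpoints included. From now on $f$ is the resulting function.

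As in §4, let $v_1\ge v_2\ge\cdots$ be the levels of the evaluated points, now continued by zeros. We leave out the largest level and follow the vector

$$t=(v_2,\dots,v_{r+1}),$$

which for $r=\infty$ is the whole remaining sequence. Let $t^{(n)}$ be its value when iteration $n$ begins. Both $a_n$ and $b_n$ are within $\ell_n$ of $x_*$, so

$$\log(1/\ell_n)\le t^{(n)}_1. \tag{12}$$

In vector inequalities, $O(n)$ denotes a nonnegative vector whose entries have sum $O(n)$, and similarly for $O(1)$. The maps $G,D,H$ preserve such bounds.

**Lemma 5.2.** *Let $\sigma\ge1$ and $n\ge2$. If iteration $n$ has $w+i$ steps, then*

$$t^{(n+1)}\le A_it^{(n)}+O(n). \tag{13}$$

*If $r=\infty$, then also $2t_1^{(n)}\le\Sigma t^{(n)}+O(n)$.*

*Proof.* By (10), $L(x_{N+1})\le S_N+O(N)$, while $x_1$ and $x_2$ have levels $O(1)$. Apply this to the point nearest to $x_*$. At any moment of iteration $n$ we obtain

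$$v_1\le\Sigma t+O(n). \tag{14}$$

Apply it instead to the earlier of the two nearest points. This gives $v_2\le v_3+v_4+\dots+O(n)$, which is the last assertion. We prove (13) in three parts.

*(a) Any step changes $t$ into a vector that is at most $Gt+O(n)$.* After one level has been inserted, the $(j+1)$st largest level is at most the former $j$th largest. So the new vector is at most $(v_1,\dots,v_r)$, and (14) applies.

In the rest of the proof, $t=t^{(n)}$ and the $v_j$ refer to the beginning of the iteration. Let $p\in\{a_n,b_n\}$ be a point of level $v_1$.

*(b) The vector $t'$ after the first $w$ steps satisfies $t'\le D^wt+O(1)$.* Let $c$ be a point nearest to $x_*$ among $p,c_1,\dots,c_w$. It is nearest among all evaluated points. By Lemma 2.1(ii), the other $w$ of these points are at distance at least $\frac12(2^m-\sigma)\mu\ell_n$ from $x_*$. By (12), their levels are at most $t_1+O(1)$. The vector $t'$ is formed by sorting these $w$ levels together with $v_2,v_3,\dots$, which proves (b).

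*(c) If $\mu$ is critical, the vector $t''$ after $w+1$ steps satisfies $t''\le Ht+O(n)$.* As in (a), $t''_{j+1}\le t'_j$. By (b), it remains to show that $t''_1\le\Sigma t+O(n)$.

Let $\Gamma$ be the grid of Lemma 2.1(iii), and put $\Delta=\operatorname{dist}(x_*,\Gamma)$. That lemma gives

$$\Delta\le|x_*-c|+|c_{w+1}-c|\le2|x_*-c|+|x_*-c_{w+1}|.$$

So at least one of $c,c_{w+1}$ has level at most $\log(3/\Delta)$. All evaluated points other than these two have level at most $t_1'\le t_1+O(1)$. Since $t''_1$ is the second largest level, it suffices to prove

$$\log(1/\Delta)\le\Sigma t+O(n). \tag{15}$$

If $|p-x_*|\le u/2$, then $p$ is a nearest grid point. In this case $\log(1/\Delta)=v_1$, and (15) is (14).

Otherwise $v_1\le\log(1/\ell_n)+O(1)$. Let $x_{N+1}$ be the last point of iteration $n-1$. It is an endpoint of $[a_n,b_n]$, so

$$L(x_{N+1})\ge\log(1/\ell_n)\ge v_1-O(1).$$

The list of levels with $L(x_{N+1})$ removed thus differs from the list with $v_1$ removed in at most one member, and there by $O(1)$. Hence $S_N\le\Sigma t+O(1)$. Since $\Gamma\subseteq\Gamma_N$, (15) follows from (10).

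Now use (c) if $\mu$ is critical and $i\ge1$, and (b) otherwise. Applying (a) to each remaining step gives (13). □

**Theorem 5.3.** *Let $2\le r\le\infty$. For every $(k,\mu)$-method there is an $f$ of class $r$ on $[a,b]$, with $f'>0$ and $f(a)f(b)<0$, on which the method does not stop and*

$$\limsup_{n\to\infty}\,(\log1/\ell_n)^{1/n}\le\rho_r. \tag{16}$$

*If $r=\infty$, the same $f$ satisfies*

$$\limsup_{n\to\infty}\,(\log1/\ell_n)^{1/N_n}\le\rho_\infty^{1/k}. \tag{17}$$

*If $\mu<1/(2^k-1)$, then $\ell_{n+1}\ge(1-\sigma)\mu\ell_n$ in every completed iteration, for every $f$.*

*Proof.* If $\sigma<1$, Lemma 2.1(i) gives the last assertion. Then (16) and (17) hold for the function of Lemma 5.1. So let $\sigma\ge1$. By Lemma 2.1(ii), each iteration has $w+i$ steps for some $0\le i\le m$.

Let $r<\infty$. By (13) and Lemma 2.2(i), $t^{(n+1)}\le At^{(n)}+O(n)$. Since $A$ is nonnegative and $\rho_r>1$, we obtain $t_1^{(n)}=O((\rho_r+\varepsilon)^n)$ for every $\varepsilon>0$. Now (16) follows from (12).

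Let $r=\infty$. By Lemma 2.1(ii), the case excluded in (7) does not occur. Lemma 5.2 and (7) give

$$\Phi(t^{(n+1)})\le\lambda^{N_{n+1}-N_n}\,\Phi(t^{(n)})+O(n).$$

Since $\lambda>1$ and $N_n\ge n$, the sequence $\lambda^{-N_n}\Phi(t^{(n)})$ is bounded. By (12), $\log(1/\ell_n)=O(\lambda^{N_n})$. This proves (17), and (16) follows from $N_n\le kn+O(1)$. □

Theorems 3.1, 4.3, and 5.3, together with bisection for $\sigma<1$, answer the question of §1.

**Corollary 5.4.** *Let $2^{-k}\le\mu<1$ and $2\le r\le\infty$. The highest R-order of the diameters that a $(k,\mu)$-method can guarantee at all simple zeros of functions of class $r$ is $\rho_r$. It exceeds $1$ if and only if $\mu\ge1/(2^k-1)$, and it is then attained by Algorithm 1. For analytic functions, the highest efficiency index that can be guaranteed is $\rho_\infty^{1/k}$.* □

## 6. Discussion

Table 6.1 lists all superlinear cases with $k\le4$. The entries follow from (3) and (6), and $\tau=1.8392\ldots$ is the real root of $\tau^3=\tau^2+\tau+1$.

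**Table 6.1.** Best R-orders and efficiency indices of $(k,\mu)$-methods

| $k$ | $\mu$ | order, $C^3$ | order, analytic | index, analytic |
|---|---|---|---|---|
| 2 | $1/3$ | $2$ | $1+\sqrt2$ | 1.554 |
| 2 | $(1/3,1/2)$ | $1+\sqrt2$ | $3$ | 1.732 |
| 2 | $[1/2,1)$ | $\tau^2$ | $4$ | 2 |
| 3 | $1/7$ | $2$ | $1+\sqrt3$ | 1.398 |
| 3 | $(1/7,1/6)$ | $3$ | $4$ | 1.587 |
| 3 | $1/6$ | $2+\sqrt3$ | $5$ | 1.710 |
| 3 | $(1/6,1/4)$ | $(5+\sqrt{17})/2$ | $6$ | 1.817 |
| 3 | $[1/4,1)$ | $\tau^3$ | $8$ | 2 |
| 4 | $1/15$ | $2$ | $3$ | 1.316 |
| 4 | $(1/15,1/14)$ | $3$ | $5$ | 1.495 |
| 4 | $1/14$ | $2+\sqrt3$ | $6$ | 1.565 |
| 4 | $(1/14,1/12)$ | $5$ | $8$ | 1.682 |
| 4 | $1/12$ | $(7+\sqrt{41})/2$ | $10$ | 1.778 |
| 4 | $(1/12,1/8)$ | $4+\sqrt{17}$ | $12$ | 1.861 |
| 4 | $[1/8,1)$ | $\tau^4$ | $16$ | 2 |

The third row shows that the halving guarantee of [2] needs only two function values per iteration, and that the diameters can still have the classical index $\tau$ of inverse quadratic interpolation. A loss of order is forced only for $\mu<2^{1-k}$.

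The case $k=2$ shows why critical values have orders of their own. If $\frac13<\mu<\frac12$, the stretch puts the zero at about one third of the interval. This lies inside the next window, so the next point can be adjusted using the function value obtained in the stretch. If $\mu=\frac13$, the second step of an iteration is unrestricted only when the first is taken exactly at a trisection point. That point is fixed before the last function value of the preceding iteration is known. By Lemma 2.1(iii), moving it by $\eta$ forces the following point to stay at least $\eta$ away.

Our results have three limitations. They count function values in exact arithmetic and are asymptotic; we report no numerical experiments. They concern the guarantee (1) for each iteration, so Theorem 5.3 does not apply to a guarantee on the total work alone, as in [7], under which savings may be carried forward. Finally, for finite $r$ we have determined the best R-order, but $\rho_r^{1/k}$ is proved to be the best efficiency index only among methods that eventually use all $k$ steps in each iteration. For analytic functions, (17) needs no such restriction.
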